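\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{\Large Non-Reversible Stochastic Gradient Langevin Dynamics Anneals Itself\\ on Overparametrized Problems with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-reversible stochastic gradient Langevin dynamics (NSGLD) multiplies the gradient in SGLD by $I+J$, with $J$ anti-symmetric. Its known guarantees for non-convex optimization rest on convergence to equilibrium, where $J$ improves only the prefactor of an exponentially long waiting time. We show that away from equilibrium the gain can be exponential.

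We consider empirical risks on $\R^d$ made of weight decay and an arbitrary smooth Lipschitz loss that depends on a small number of unknown directions. The matrix $J$ is drawn once, with uniformly random invariant planes and a truncated Cauchy spectrum. The initial point is standard Gaussian, the step size is constant, and the temperature is constant and low, possibly zero. When $d$ exceeds a fixed polynomial in the other parameters, we prove that NSGLD reproduces simulated annealing with geometric cooling on the relevant directions, with polynomial overhead.

For a fixed loss such that the global minimizers are non-degenerate, and for $d\ge\varepsilon^{-C}$, NSGLD reaches expected suboptimality $\varepsilon$ with $(\varepsilon^{-1}\log d)^C$ stochastic gradients, where $C$ depends on the loss. If there is also a non-degenerate spurious local minimizer and $\varepsilon$ is small, SGLD with exact gradients needs $e^{cd/\varepsilon}$ iterations, at every constant temperature and every constant step size below the usual smoothness threshold. Without noise, NSGLD is a deterministic monotone descent method, and in the same regime it still converges to the global minimum with high probability.
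\end{abstract}

\section{Introduction}

Given a dataset $z_1,\dots,z_n$ and a smooth, possibly non-convex loss $f$, we study the empirical risk minimization problem
\begin{equation}\label{eq:erm}
\min_{x\in\R^d}F(x):=\frac1n\sum_{i=1}^n f(x,z_i).
\end{equation}
Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT11} approaches \eqref{eq:erm} by approximately sampling the Gibbs measure $\pi\propto e^{-\beta F}$ at a large inverse temperature $\beta$. It has a finite-time global guarantee \cite{RRT17}, but the running time is in general exponential in $\beta$, because the iterates must cross energy barriers.

For an anti-symmetric matrix $J$, the diffusion
\begin{equation}\label{eq:sde}
dX(t)=-A_J\nabla F(X(t))\,dt+\sqrt{2\beta^{-1}}\,dB(t),\qquad A_J=I+J,
\end{equation}
also leaves $\pi$ invariant, and its spectral gap is at least that of the case $J=0$ \cite{HHS05}. Hu, Wang, Gao, G\"urb\"uzbalaban and Zhu \cite{HWGGZ20} proposed to solve \eqref{eq:erm} with its discretization, called NSGLD:
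\begin{equation}\label{eq:nsgld}
X_{k+1}=X_k-\eta A_J\,g(X_k,U_k)+\sqrt{2\eta\beta^{-1}}\,\xi_k .
\end{equation}
Here $\eta$ is the step size, $g(\cdot,U_k)$ is an unbiased estimator of $\nabla F$, and the $\xi_k$ are independent standard Gaussian vectors. SGLD is the case $J=0$. They bounded the suboptimality of \eqref{eq:nsgld} in terms of the spectral gap of \eqref{eq:sde}, and asked when a nonzero $J$ lowers the gradient complexity. Their comparison gives a constant factor. This reflects a real limitation: as $\beta\to\infty$, a fixed $J$ changes the prefactor of the spectral gap but not its exponent \cite{LM20}.

An optimization method does not have to reach equilibrium, however. A random initial point carries a large amount of energy, and gradient descent simply dissipates it. The drift $J\nabla F$ conserves $F$, so it can move this energy between coordinates before it is lost. We show that in an overparametrized model with weight decay, a suitable $J$ turns the directions that the loss ignores into a heat bath for the remaining ones. Weight decay cools the bath at a geometric rate. The relevant directions therefore undergo simulated annealing, although no parameter of the algorithm changes with time.

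\medskip
\textbf{Contributions.}
Our results concern objectives $F(x)=\frac12\|x\|^2+\Phi(W^Tx)$, where $\Phi$ is smooth and Lipschitz and $W$ spans an unknown subspace of dimension $r$. The algorithm is \eqref{eq:nsgld}, started from a standard Gaussian point at low or zero temperature. It uses one random matrix $J$ that is independent of $W$.

(1) If $d$ exceeds a fixed polynomial in $r$ and the other parameters, then $W^TX_k$ follows the simulated annealing diffusion (Theorem~\ref{thm:sim}). NSGLD attains the suboptimality of that diffusion up to a small additive error, in polynomially many steps (Theorem~\ref{thm:transfer}). Mini-batches of size one are allowed.

(2) For every fixed $\Phi$, with parameters that depend only on $d$, the suboptimality after $(\log d)^{O(1)}$ steps tends to zero as $d\to\infty$. If the global minimizers are non-degenerate and $d\ge\varepsilon^{-C}$, then $(\varepsilon^{-1}\log d)^C$ steps give suboptimality $\varepsilon$, where $C$ depends on $\Phi$ (Corollary~\ref{cor:erm}).

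(3) Suppose there is a non-degenerate spurious local minimizer and $\varepsilon$ is small. Then SGLD with exact gradients needs $e^{cd/\varepsilon}$ steps, at any constant temperature and any constant step size below a smoothness threshold. For some objectives this holds for all step sizes (Theorem~\ref{thm:lower}). At the temperatures we use, \eqref{eq:sde} needs exponential time to relax for every $J$ (Proposition~\ref{prop:relax}), so a relaxation estimate cannot detect the gain.

\medskip
\textbf{Related Literature.}
Work on the choice of $J$ has concentrated on convergence to equilibrium. Gaussian targets are treated in \cite{HHS93,LNP13}, metastable targets in \cite{LMS19,LM20}, and the trade-off with discretization error in \cite{ZMSZ26}. General tools for non-reversible relaxation times are developed in \cite{EL26}. The papers \cite{CFIN23,GHT26} accelerate continuous-time mixing with specially designed time-dependent drifts. We know of no earlier exponential gain in gradient complexity from a constant matrix $J$.

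Simulated annealing for diffusions is analyzed in \cite{CHS87,HKS89,Mic92}. On finite state spaces, Catoni \cite{Cat92} showed that geometric cooling gives polynomially small error. Ozgul et al.\ \cite{OHKSC26} recently separated SGD with a decaying learning rate from SGD with a constant one, by an exponential factor. These algorithms are given their schedule, whereas ours produces it. Kong and Tao \cite{KT20} found another way in which deterministic gradient descent acts like a Langevin method, through chaos at large step sizes.

The idea that many oscillators with random initial data act as friction and noise is due to Ford, Kac and Mazur \cite{FKM65} and Zwanzig \cite{Zwa73}. See \cite{KSTT02} for limit theorems and \cite{SDD11} for a formulation with anti-symmetric matrices. We use this idea. Our setting requires two more things. The bath must couple to directions that the algorithm does not know. The approximation must also hold, at polynomial cost, over the long times that annealing needs.

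\section{Preliminaries}

\begin{assumption}\label{A1}
There is a matrix $W\in\R^{d\times r}$ with orthonormal columns such that
\[
f(x,z_i)=\tfrac12\|x\|^2+\phi(W^Tx,z_i),\qquad i=1,\dots,n,
\]
where $\phi(\cdot,z_i)\in C^2(\R^r)$, $\|\nabla\phi\|\le G$ and $\|\nabla^2\phi\|\le M$. The estimator $g(x,U_k)$ is either $\nabla F(x)$ or the average of $\nabla f(x,z_i)$ over a uniformly drawn mini-batch $U_k$ of any fixed size.
\end{assumption}

Weight decay $\frac\lambda2\|x\|^2$ reduces to this case after dividing the objective by $\lambda$. The assumption covers, for instance, a linear predictor with any smooth Lipschitz non-convex loss. In that case $W$ spans the feature vectors and $r\le n$. Put
\[
\Phi=\frac1n\sum_{i=1}^n\phi(\cdot,z_i),\qquad V(u)=\tfrac12\|u\|^2+\Phi(u),\qquad \psi=V-\min V,\qquad L=M+1 .
\]
With $u=W^Tx$ and $y=x-Wu$, we have
\begin{equation}\label{eq:split}
F(x)-\min F=\psi(u)+\tfrac12\|y\|^2,\qquad g(x,U)=x+W\hat g(u,U).
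\end{equation}
The function $\hat g(\cdot,U)$ is $M$-Lipschitz, is bounded by $G$, and has mean $\nabla\Phi$.

For $\gamma\ge1$, let $\rho(\omega)=\gamma/(\pi(\gamma^2+\omega^2))$ be the Cauchy density. Let $\nu$ be the density $\rho$ conditioned on $[-\Omega,\Omega]$.

\begin{assumption}\label{A2}
The dimension $d$ is even, $X_0\sim N(0,I_d)$, and
\[
J=O\,\mathrm{diag}\left\{\begin{bmatrix}0&\omega_1\\-\omega_1&0\end{bmatrix},\dots,\begin{bmatrix}0&\omega_{d/2}\\-\omega_{d/2}&0\end{bmatrix}\right\}O^T,
\]
where $O$ is a Haar orthogonal matrix and each $\omega_j$ has density $\nu$. The variables $X_0$, $O$, $\omega_j$, $U_k$, $\xi_k$ are all independent.
\end{assumption}

Expectations are taken over all these variables, with the dataset fixed. Given $\gamma\ge1$ and a number $\Lambda\ge\max\{2,r,G,M,\gamma,\log d\}$, we require
\begin{equation}\label{eq:par}
\Omega=\Lambda^{c_0},\qquad \eta=\Omega^{-4},\qquad N=\lceil 2\Lambda/\eta\rceil,\qquad d\ge\Omega^{40},\qquad \beta\in[\Omega d,\infty].
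\end{equation}
Here $c_0$ is a large absolute constant and $N$ is the number of iterations.

We compare NSGLD with the following diffusion on $\R^r$, in which $\Gamma=1+\gamma$:
\begin{equation}\label{eq:sa}
dY(t)=-\Gamma\nabla V(Y(t))\,dt+\sqrt{2\gamma}\,e^{-t}\,dB(t),\qquad Y(0)\sim N(0,I_r).
\end{equation}
This is simulated annealing for $V$, run at speed $\Gamma$ with temperature $T(t)=(\gamma/\Gamma)e^{-2t}$. A larger $\gamma$ makes the cooling slower relative to the motion.

The last assumption is used only for polynomial rates.

\begin{assumption}\label{A3}
There are $\mu,\Delta>0$ such that $\|\nabla V\|^2\ge2\mu\psi$ on $\{\psi\le\Delta\}$.
\end{assumption}

Since $V$ is coercive, this holds whenever its global minimizers are non-degenerate. It does not restrict the number of other local minima or the barriers between them.

\section{Main Results}

\subsection{Convergence to Simulated Annealing}

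The two theorems that follow are proved in Appendix~\ref{app:main}. Let $t_1=3\log\Lambda$, so that $T(t_1)\le\Lambda^{-6}$.

\begin{theorem}\label{thm:sim}
There is an absolute constant $c_0$ with the following property. Under Assumptions~\ref{A1}--\ref{A2} and \eqref{eq:par}, the iterates \eqref{eq:nsgld} and the diffusion \eqref{eq:sa} can be coupled so that
\[
\E\big\|W^TX_{\lfloor t/\eta\rfloor}-Y(t)\big\|^2\le\Lambda^{-1}\qquad\text{for all }t\in[0,t_1].
\]
\end{theorem}

The role of the Cauchy law can be seen when $\Phi=0$. In continuous time and at zero temperature, $W^TX(t)=e^{-t}W^Te^{-tJ}X_0$. For large $d$ and $\Omega$, the matrix $W^Te^{-tJ}W$ is close to $\int e^{-i\omega t}\rho(\omega)\,d\omega\,I_r=e^{-\gamma|t|}I_r$. So $e^tW^TX(t)$ has nearly the covariance of an Ornstein--Uhlenbeck process.

For general $\Phi$ there is an obstacle. A pathwise comparison loses a factor that is exponential in $\gamma t$. Girsanov's theorem does not apply directly either, because the noise comes from finitely many bounded frequencies and its past constrains its future. We replace this noise by a causal one with an \emph{exponentially} small error, which the pathwise comparison can absorb. The remaining errors are only polynomially small, but they are adapted, so Girsanov's theorem controls them.

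\subsection{Performance Bound for the Empirical Risk Minimization}

After time $t_1$ the bath is cold and its remaining energy drains away. This gives a bound for the full objective.

\begin{theorem}\label{thm:transfer}
In the setting of Theorem~\ref{thm:sim},
\[
\E F(X_N)-\min F\le\E V(Y(t_1))-\min V+\Lambda^{-1}.
\]
\end{theorem}

Every guarantee for \eqref{eq:sa} at time $t_1$ thus transfers to NSGLD. We use the following one, proved in Appendix~\ref{app:sa}.

\begin{proposition}\label{prop:sa}
Fix $\Phi$ as in Assumption~\ref{A1}, and let $\mathcal E(\gamma)=\sup_{t\ge\log\gamma}\E\psi(Y(t))$. Then $\mathcal E(\gamma)\to0$ as $\gamma\to\infty$. Under Assumption~\ref{A3}, $\mathcal E(\gamma)\le C\gamma^{-c}$ for all $\gamma\ge1$, with $C,c>0$ depending only on $V$.
\end{proposition}

\begin{corollary}[Empirical risk minimization]\label{cor:erm}
Fix $r$, $G$, $M$ and $\Phi$. Let Assumptions~\ref{A1}--\ref{A2} hold with any $W$, and choose $\Omega,\eta,N,\beta$ as in \eqref{eq:par}.
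\begin{enumerate}
\item[(a)] Take $\gamma=\Lambda=\log d$. Then $N=(\log d)^{O(1)}$, and $\E F(X_N)-\min F\to0$ as $d\to\infty$.
\item[(b)] Under Assumption~\ref{A3} there is $C=C(V,G,M)$ such that, for $\varepsilon\in(0,\frac12]$ and $d\ge\varepsilon^{-C}$, one can choose $\gamma$ and $\Lambda$ with
\[
N\le(\varepsilon^{-1}\log d)^C\qquad\text{and}\qquad \E F(X_N)-\min F\le\varepsilon .
\]
\item[(c)] In (b), let the gradients be exact and $\beta=\infty$. Then $F(X_k)$ is non-increasing. With probability at least $1-\varepsilon/\Delta$,
\[
F(X_k)-\min F\le\Delta\big(1-\eta\min\{\mu,1\}\big)^{k-N}\qquad\text{for all }k\ge N.
\]
\item[(d)] Suppose instead that the objective is built from $\ell$ copies of $\Phi$ in disjoint variables, so that Assumption~\ref{A1} holds with $\ell r$, $\sqrt\ell\,G$ and $M$. Then (b) holds with $\ell/\varepsilon$ in place of $\varepsilon^{-1}$, and $C$ does not depend on $\ell$.
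\end{enumerate}
\end{corollary}

In (c), the only randomness is the initial draw of $J$ and $X_0$. In (d), the objective can have $2^\ell$ local minima, and the complexity is polynomial in $\ell$.

\subsection{Discussion: NSGLD vs SGLD}

Call $a\in\R^r$ a \emph{trap} if $\nabla V(a)=0$, $\nabla^2V(a)\succ0$ and $V(a)>\min V$. The next two results are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{A1} hold with exact gradients and $d\ge2r$, and suppose that $V$ has a trap $a$. Run SGLD from $X_0\sim N(0,I_d)$ with any $\beta\in(0,\infty]$ and any $\eta\le1/(2L)$. There are $c,\varepsilon_0>0$, depending only on $V$, such that for $0<\varepsilon\le\varepsilon_0$,
\[
\E F(X_k)-\min F\le\varepsilon\quad\Longrightarrow\quad k\ge c\,e^{cd/\varepsilon}.
\]
If $\Phi$ is affine near $a$, the same holds for every $\eta>0$.
\end{theorem}

\textbf{An example.}
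Take $n=r=1$ and Tukey's biweight loss $\Phi(u)=-10\big(1-(u-3)^2\big)_+^3$. It vanishes near $0$, so $0$ is a trap. On $|u-3|\le5^{-1/2}$ we have $V''\ge1$. Elsewhere $V\ge-3.12$, while $V(3)=-5.5$. The global minimizer is therefore non-degenerate. For small $\varepsilon$ and $d\ge\varepsilon^{-C}$, NSGLD needs at most $(\varepsilon^{-1}\log d)^C$ gradients. SGLD needs at least $c\,e^{cd/\varepsilon}$, however its two constants are tuned.

\medskip
\textbf{The gain is not a faster relaxation.}
Let $P^J_t$ be the semigroup of \eqref{eq:sde}.

\begin{proposition}\label{prop:relax}
Let Assumption~\ref{A1} hold and let $V$ have a trap. There are $C,c>0$, depending only on $V$, such that for every anti-symmetric $J$, every finite $\beta\ge Cd$ and every $t\le e^{c\beta}$, the norm of $P^J_t$ on the mean-zero functions in $L^2(\pi)$ is at least $\frac12$.
\end{proposition}

The speed-up comes from the energy of the initial point, whose norm is about $\sqrt d$. This differs from \cite{HWGGZ20}, where $X_0$ lies in a ball determined by the dissipativity constants.

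\medskip
\textbf{Scope.}
The proofs need an exactly quadratic regularizer and many directions that the loss ignores. They do not cover the matrices with Gaussian entries used in the experiments of \cite{HWGGZ20}. The exponents in \eqref{eq:par} are not optimized and are far too large for practice. We count gradient evaluations and not multiplications by $J$. Finally, Theorem~\ref{thm:lower} concerns constant parameters. SGLD with a prescribed cooling schedule can follow \eqref{eq:sa} directly, and we claim no advantage over it.

\begin{thebibliography}{99}\small
\bibitem{BGL14} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BGMZ18} J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. \emph{Bernoulli} 24, 2018.
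\bibitem{Cat92} O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. \emph{Ann. Probab.} 20, 1992.
\bibitem{CHS87} T.-S. Chiang, C.-R. Hwang, S.-J. Sheu. Diffusion for global optimization in $\R^n$. \emph{SIAM J. Control Optim.} 25, 1987.
\bibitem{CFIN23} A. Christie, Y. Feng, G. Iyer, A. Novikov. Speeding up Langevin dynamics by mixing. arXiv:2303.18168.
\bibitem{EL26} A. Eberle, F. L\"orler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801.
\bibitem{FKM65} G. W. Ford, M. Kac, P. Mazur. Statistical mechanics of assemblies of coupled oscillators. \emph{J. Math. Phys.} 6, 1965.
\bibitem{GHT26} Y. Gao, S. He, E. Tadmor. Sampling and optimization meet enhanced flows. arXiv:2608.07329.
\bibitem{HKS89} R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83, 1989.
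\bibitem{Hor83} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{HWGGZ20} Y. Hu, X. Wang, X. Gao, M. G\"urb\"uzbalaban, L. Zhu. Non-convex optimization via non-reversible stochastic gradient Langevin dynamics. arXiv:2004.02823.
\bibitem{HHS93} C.-R. Hwang, S.-Y. Hwang-Ma, S.-J. Sheu. Accelerating Gaussian diffusions. \emph{Ann. Appl. Probab.} 3, 1993.
\bibitem{HHS05} C.-R. Hwang, S.-Y. Hwang-Ma, S.-J. Sheu. Accelerating diffusions. \emph{Ann. Appl. Probab.} 15, 2005.
\bibitem{KT20} L. Kong, M. Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. \emph{NeurIPS}, 2020.
\bibitem{KSTT02} R. Kupferman, A. M. Stuart, J. R. Terry, P. F. Tupper. Long-term behaviour of large mechanical systems with random initial data. \emph{Stoch. Dyn.} 2, 2002.
\bibitem{LMS19} C. Landim, M. Mariani, I. Seo. Dirichlet's and Thomson's principles for non-selfadjoint elliptic operators with application to non-reversible metastable diffusion processes. \emph{Arch. Ration. Mech. Anal.} 231, 2019.
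\bibitem{LM20} D. Le Peutrec, L. Michel. Sharp spectral asymptotics for nonreversible metastable diffusion processes. \emph{Probab. Math. Phys.} 1, 2020.
\bibitem{LNP13} T. Leli\`evre, F. Nier, G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. \emph{J. Stat. Phys.} 152, 2013.
\bibitem{Mic92} L. Miclo. Recuit simul\'e sur $\R^n$. \'Etude de l'\'evolution de l'\'energie libre. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 28, 1992.
\bibitem{OHKSC26} G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.
\bibitem{RRT17} M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.
\bibitem{SDD11} H. Sandberg, J.-C. Delvenne, J. C. Doyle. On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements. \emph{IEEE Trans. Automat. Control} 56, 2011.
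\bibitem{WT11} M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.
\bibitem{ZMSZ26} Q. J. Zhu, Y. Marzouk, K. Spiliopoulos, B. Zhang. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324.
\bibitem{Zwa73} R. Zwanzig. Nonlinear generalized Langevin equations. \emph{J. Stat. Phys.} 9, 1973.
\end{thebibliography}

\appendix

\section{Proofs of Theorem~\ref{thm:sim} and Theorem~\ref{thm:transfer}}\label{app:main}

\subsection{Technical Lemmas}\label{app:lemmas}

In Appendices~\ref{app:main} and~\ref{app:tech}, $a\lesssim b$ means $a\le\Lambda^Cb$ for an absolute constant $C$ that does not depend on $c_0$. A quantity that is $\lesssim\Omega^{-s}$ for a fixed $s>0$ can thus be made smaller than any fixed power of $\Lambda^{-1}$ by increasing $c_0$. We write $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm.

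Let $S=I-\eta A_J$ and $b(\omega)=1-\eta(1+i\omega)$. By \eqref{eq:par},
\begin{equation}\label{eq:basic}
\|A_J\|\le2\Omega,\qquad \|S\|^2\le\max_{|\omega|\le\Omega}|b(\omega)|^2\le1-\eta,\qquad N\eta\le3\Lambda,\qquad \Omega^{40}\le d\le e^\Lambda .
\end{equation}
Define the polynomial-times-exponential factor $m_k$ by $b(\omega)^k=e^{-(1+i\omega)k\eta}m_k(\omega)$. Since $|(1-z)e^z-1|\le|z|^2$ for $|z|\le1$,
\begin{equation}\label{eq:mk}
|m_k(\omega)-1|\le e^{9N\eta^2\Omega^2}-1\lesssim\Omega^{-2},\qquad |m_k(\omega)|\le2,
\end{equation}
for all $k\le N$ and all \emph{complex} $\omega$ with $|\omega|\le2\Omega$.

By \eqref{eq:split}, $X_{k+1}=SX_k-\eta A_JW\hat g(u_k,U_k)+\sqrt{2\eta/\beta}\,\xi_k$, where $u_k=W^TX_k$. Hence
\begin{equation}\label{eq:volterra}
u_k=\zeta_k+\theta_k-\sum_{j<k}K_{k-1-j}\,\hat g(u_j,U_j),
\end{equation}
with
\[
\zeta_k=W^TS^kX_0,\qquad \theta_k=\sqrt{2\eta/\beta}\sum_{j<k}W^TS^{k-1-j}\xi_j,\qquad K_j=\eta W^TS^jA_JW .
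\]
From \eqref{eq:basic} we get $\|K_j\|\le2\eta\Omega$ and $\E[\|\theta_k\|^2\mid J]\le2r/\beta$.

The following lemmas are proved in Appendix~\ref{app:tech}.

\begin{lemma}[Concentration]\label{lm:conc}
Let $p$ be a real polynomial with $|p(i\omega)|\le s$ on $[-\Omega,\Omega]$. Then $W^Tp(J)W$ has mean $\int p(i\omega)\nu(\omega)\,d\omega\;I_r$, and its mean squared Hilbert--Schmidt distance from that mean is at most $4r^2s^2/d$.
\end{lemma}

\begin{lemma}[Memory kernel]\label{lm:kernel}
Let $\bar K_j=\int_{j\eta}^{(j+1)\eta}\Gamma e^{-\Gamma s}ds\;I_r$. Then
\[
\E\Big(\sum_{j<N}\|K_j-\bar K_j\|\Big)^2\lesssim\Omega^{-1},\qquad \PP\Big(\max_{j<N}\|K_j\|>\eta\Lambda^2\Big)\lesssim\Omega^{-7}.
\]
\end{lemma}

Let $(\zeta^\infty_k)_{k\le N}$ denote a centered Gaussian sequence in $\R^r$ with
\begin{equation}\label{eq:ideal}
\E\,\zeta_k^\infty(\zeta_l^\infty)^T=\int b(\omega)^k\,\overline{b(\omega)}^{\,l}\,\nu(\omega)\,d\omega\;I_r .
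\end{equation}

\begin{lemma}[Limiting noise]\label{lm:tv}
$\E\,\TV\big(\mathrm{Law}((\zeta_k)_{k\le N}\mid J),\ \mathrm{Law}(\zeta^\infty)\big)\lesssim\Omega^{-7}$.
\end{lemma}

\begin{lemma}[Causal noise]\label{lm:causal}
On one probability space there exist $\zeta^\infty$, a centered Gaussian sequence $\tilde\zeta$, a filtration $(\mathcal G_t)_{t\ge0}$, a $(\mathcal G_t)$-Brownian motion $B$, and an adapted solution of
\[
dQ=-\gamma Q\,dt+\sqrt{2\gamma}\,dB,\qquad Q(0)\sim N(0,I_r),
\]
such that $\tilde\zeta_k$ is $\mathcal G_{k\eta}$-measurable and
\[
\E\max_{k\le N}\|\zeta_k^\infty-\tilde\zeta_k\|^2\lesssim\Omega^4e^{-8\Lambda^4},\qquad
\max_{k\le N}\E\|\tilde\zeta_k-e^{-k\eta}Q(k\eta)\|^2\lesssim\Omega^{-1}.
\]
\end{lemma}

\begin{lemma}[Diffusion approximation]\label{lm:ito}
The sequence $(u_k)_{k\le N}$ can be coupled with processes $\tilde u$ and $v$, adapted to a filtration in which $B$ is a Brownian motion, such that $v(0)\sim N(0,I_r)$ and
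\begin{equation}\label{eq:v}
dv=-\Gamma\big(v+\nabla\Phi(\tilde u)\big)\,dt+\sqrt{2\gamma}\,e^{-t}dB .
\end{equation}
For all $t\le N\eta$, we have $\E\|v(t)\|^4\lesssim1$ and
\[
\E\|\tilde u(t)-v(t)\|^2+\E\|u_{\lfloor t/\eta\rfloor}-v(t)\|^2\lesssim\Omega^{-1}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:sim}}

The drift in \eqref{eq:v} is $-\Gamma\nabla V(v)$ plus the adapted term $\Gamma(\nabla\Phi(v)-\nabla\Phi(\tilde u))$. This term is bounded, and its norm is at most $\Gamma M\|v-\tilde u\|$. Girsanov's theorem removes it, and under the new measure $v$ has the law of $Y$. On $[0,t_1]$ we have $2\gamma e^{-2t}\ge2\Lambda^{-6}$. The laws of the two paths on this interval therefore satisfy
\[
\KL\big(\mathrm{Law}(v)\,\|\,\mathrm{Law}(Y)\big)\le\int_0^{t_1}\frac{\Gamma^2M^2\,\E\|v(t)-\tilde u(t)\|^2}{4\gamma e^{-2t}}\,dt\lesssim\Omega^{-1}.
\]
By Pinsker's inequality, $Y$ can be added to the coupling so that it equals $v$ on $[0,t_1]$ outside an event of probability $\lesssim\Omega^{-1/2}$.

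Variation of constants writes $Y(t)$ as a centered Gaussian vector with covariance at most $I_r$, plus $-\int_0^t\Gamma e^{-\Gamma(t-s)}\nabla\Phi(Y(s))\,ds$. The integral has norm at most $G$, so $\E\|Y(t)\|^4\lesssim1$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:vY}
\E\|v(t)-Y(t)\|^2\lesssim\Omega^{-1/4},\qquad t\le t_1 .
\end{equation}
Together with Lemma~\ref{lm:ito}, this proves the theorem for $c_0$ large. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}

\emph{The relevant directions stay low.}
By Young's inequality and $\|\nabla^2V\|\le L$, the drift of $\psi(v(t))$ in It\^o's formula is at most
\[
-\Gamma\|\nabla V(v)\|^2+\Gamma M\|\nabla V(v)\|\,\|v-\tilde u\|+\gamma rLe^{-2t}\le\tfrac14\Gamma M^2\|v-\tilde u\|^2+\gamma rLe^{-2t}.
\]
The last term integrates over $[t_1,\infty)$ to $\frac12\gamma rL\Lambda^{-6}\le\Lambda^{-3}$. We also have $|V(u)-V(u')|\le(\|u\|+\|u'\|+G)\|u-u'\|$. Lemma~\ref{lm:ito} and \eqref{eq:vY} then give
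\begin{equation}\label{eq:late}
\E\psi(u_k)\le\E\psi(Y(t_1))+\Lambda^{-3}+\delta_1\quad\text{for }t_1\le k\eta\le N\eta,\qquad\delta_1\lesssim\Omega^{-1/8}.
\end{equation}
For $k\eta<t_1$ we use only $\E\psi(u_k)\lesssim1$. This follows from $\psi(u)\le\frac L2(\|u\|+G)^2$, which holds because every minimizer of $V$ has norm at most $G$.

\emph{The bath drains.}
The function $F$ is $L$-smooth, $\langle\nabla F,A_J\nabla F\rangle=\|\nabla F\|^2$, and $L\eta\|A_J\|^2\le1$. Hence
\begin{equation}\label{eq:descent}
\E[F(X_{k+1})\mid X_k,J]\le F(X_k)-\frac\eta2\|\nabla F(X_k)\|^2+\eta\delta_2,\qquad \delta_2=2L\eta\Omega^2G^2+\frac{Ld}\beta\lesssim\Omega^{-1}.
\end{equation}
By \eqref{eq:split}, $\frac12\|\nabla F(x)\|^2\ge\frac12\|y\|^2=F(x)-\min F-\psi(u)$. So $e_k=\E F(X_k)-\min F$ satisfies
\[
e_{k+1}\le(1-\eta)e_k+\eta\big(\E\psi(u_k)+\delta_2\big),\qquad e_0\lesssim d .
\]
Iterate this up to $N$. The term $e_0$ and the terms with $k\eta<t_1$ receive total weight $\lesssim e^{-2\Lambda}\le d^{-2}$. The other weights sum to at most one. By \eqref{eq:late},
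\[
e_N\le\E\psi(Y(t_1))+\Lambda^{-3}+\delta_3,\qquad\delta_3\lesssim\Omega^{-1/8}.
\]
For $c_0$ large, $\Lambda^{-3}+\delta_3\le\Lambda^{-1}$. \qed

\section{Proofs of the Technical Lemmas in Appendix~\ref{app:lemmas}}\label{app:tech}

\subsection{Proof of Lemma~\ref{lm:conc}}

Let $P=O^Tp(J)O$. It depends only on the $\omega_j$, and $\|P\|\le s$. The columns of $O^TW$ form a uniformly random orthonormal frame, independent of $P$. Let $w,w'$ be two different columns and condition on $P$.

The variable $w^TPw$ has mean $\mathrm{tr}P/d$ and variance at most $2\|P\|_{\rm HS}^2/(d(d+2))\le2s^2/d$. Given $w$, the vector $w'$ is uniform on the unit sphere of $w^\perp$. So $w'^TPw$ has mean zero and second moment at most $s^2/(d-1)$.

Finally, $\mathrm{tr}P/d$ is the average of the $d/2$ independent variables $\mathrm{Re}\,p(i\omega_j)$. Its variance is at most $2s^2/d$, and its mean is $\int p(i\omega)\nu(\omega)\,d\omega$ because $\nu$ is even. Each of the $r^2$ entries thus has variance at most $4s^2/d$. \qed

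\subsection{Proof of Lemma~\ref{lm:kernel}}

Write $\nu=q^{-1}\rho\,1_{[-\Omega,\Omega]}$, where $q\ge1-\gamma/\Omega\ge\frac12$. Lemma~\ref{lm:conc} gives
\begin{equation}\label{eq:Kconc}
\E K_j=\eta\int(1+i\omega)\,b(\omega)^j\nu(\omega)\,d\omega\;I_r,\qquad \E\|K_j-\E K_j\|^2\le\frac{16r^2\eta^2\Omega^2}{d}.
\end{equation}

We first prove the second claim. We have $\int|\omega|\nu=\frac{\gamma}{\pi q}\log(1+\Omega^2/\gamma^2)\le2\gamma\log\Omega\le\Lambda^2/20$. Therefore $\|\E K_j\|\le\eta(1+\Lambda^2/20)\le\eta(\Lambda^2-1)$. By \eqref{eq:Kconc} and a union bound, $\|K_j-\E K_j\|\le\eta$ for all $j<N$ outside an event of probability $\lesssim\Omega^6/d$. This proves the claim.

For the first claim, \eqref{eq:Kconc} gives $\E(\sum_{j<N}\|K_j-\E K_j\|)^2\lesssim\Omega^2/d$. It remains to compare $\E K_j$ with $\bar K_j$. Let
\[
\kappa(s)=e^{-s}\int(1+i\omega)e^{-i\omega s}\nu(\omega)\,d\omega .
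\]
By \eqref{eq:mk}, $|b(\omega)^j-e^{-(1+i\omega)s}|\lesssim\Omega^{-2}$ for $|\omega|\le\Omega$ and $s\in[j\eta,(j+1)\eta]$. Hence
\[
\sum_{j<N}\Big\|\E K_j-\int_{j\eta}^{(j+1)\eta}\kappa(s)\,ds\;I_r\Big\|\lesssim\Omega^{-1}.
\]
The function $(1+i\omega)\rho(\omega)$ lies in $L^2$. Its Fourier transform is $(1-\frac{d}{ds})e^{-\gamma|s|}$, which equals $\Gamma e^{-\gamma s}$ for $s>0$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\Big(\int_0^\infty|\kappa(s)-\Gamma e^{-\Gamma s}|\,ds\Big)^2\le\pi\int(1+\omega^2)(\nu-\rho)^2\,d\omega .
\]
The region $|\omega|>\Omega$ contributes $\lesssim\Omega^{-1}$, since $\rho\le\gamma/(\pi\omega^2)$. The region $|\omega|\le\Omega$ contributes $\lesssim(q^{-1}-1)^2\lesssim\Omega^{-2}$. Adding the three errors proves the first claim. \qed

\subsection{Proof of Lemma~\ref{lm:tv}}

Let $p_0,\dots,p_N$ be real polynomials of degree at most $N$ that are orthonormal for $\langle p,p'\rangle=\int p(i\omega)\overline{p'(i\omega)}\,\nu(\omega)\,d\omega$. This inner product is real because $\nu$ is even. The polynomials $(1-\eta-\eta z)^k$, $k\le N$, span the same space. So $(\zeta_k)_{k\le N}$ is the image of $(W^Tp_k(J)X_0)_{k\le N}$ under a deterministic linear map. The same map sends a standard Gaussian vector to a vector with covariance \eqref{eq:ideal}.

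Given $J$, the vector $(W^Tp_k(J)X_0)_{k\le N}$ is centered Gaussian. Its covariance $\Sigma$ has blocks $W^Tp_k(J)p_l(-J)W$, and $\E\Sigma=I$ by Lemma~\ref{lm:conc}.

Expansion in Legendre polynomials shows that a polynomial $P$ of degree at most $N$ satisfies
\[
\max_{[-\Omega,\Omega]}|P|^2\le\frac{(N+1)^2}{2\Omega}\int_{-\Omega}^\Omega|P|^2 .
\]
Since $\nu\ge1/(2\pi\Omega^2)$ on this interval, $|p_k(i\omega)|^2\le\pi\Omega(N+1)^2$ there. Lemma~\ref{lm:conc} gives
\[
\E\|\Sigma-I\|_{\rm HS}^2\le\frac{4\pi^2r^2\Omega^2(N+1)^6}{d}\lesssim\frac{\Omega^{26}}d\le\Omega^{-14}.
\]
If $\|\Sigma-I\|_{\rm HS}\le\frac12$, then $\KL(N(0,\Sigma)\|N(0,I))\le\frac12\|\Sigma-I\|^2_{\rm HS}$. By Pinsker's inequality in that case, and trivially otherwise, $\TV(N(0,\Sigma),N(0,I))\le2\|\Sigma-I\|_{\rm HS}$. Taking expectations completes the proof. \qed

\subsection{Proof of Lemma~\ref{lm:causal}}

Let $(Q^0(t))_{t\in\R}$ be the stationary Ornstein--Uhlenbeck process in $\R^r$ with covariance $e^{-\gamma|t-s|}I_r$. For a finite real measure $\alpha$, write $\hat\alpha(\omega)=\int e^{-i\omega s}\alpha(ds)$. Then
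\begin{equation}\label{eq:spec}
\E\Big[\int Q^0d\alpha\,\Big(\int Q^0d\alpha'\Big)^T\Big]=\int\hat\alpha\,\overline{\hat\alpha'}\,\rho\,d\omega\;I_r .
\end{equation}

\emph{A filter with very small tails.}
Let $p=\lceil4\Lambda^4\rceil$. Let $\chi$ be the indicator of $[-\frac34\Omega,\frac34\Omega]$ convolved $p$ times with the uniform density on $[-\frac\Omega{4p},\frac\Omega{4p}]$. This is the classical cutoff of \cite[Section~1.4]{Hor83}. It is even, takes values in $[0,1]$, equals one on $[-\Omega/2,\Omega/2]$, and vanishes outside $[-\Omega,\Omega]$. Moreover $|\chi^{(j)}|\le(4p/\Omega)^j$ for $j\le p$.

By \eqref{eq:mk} and Cauchy's estimate, $|m_k^{(j)}|\le2\,j!\,\Omega^{-j}\le2(p/\Omega)^j$ on $[-\Omega,\Omega]$ for $j\le p$. Leibniz's rule gives $|(\chi m_k)^{(p)}|\le2(5p/\Omega)^p$.

Let $\varphi_k$ be the function with $\hat\varphi_k=\chi m_k$. It is bounded, and it is real because $m_k(-\omega)=\overline{m_k(\omega)}$ for real $\omega$. Integrating by parts $p$ times gives $|\varphi_k(s)|\le\Omega\,(5p/(\Omega|s|))^p$. With $h=15p/\Omega\lesssim\Omega^{-1}$, it follows that
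\begin{equation}\label{eq:tail}
\int_{|s|>h}|\varphi_k(s)|\,ds\le60\cdot3^{-p}.
\end{equation}

\emph{The construction.}
Put $\zeta_k'=e^{-k\eta}\int\varphi_k(s)Q^0(k\eta+s)\,ds$. The measure that defines $\zeta'_k$ has Fourier transform $\chi b^k$. By \eqref{eq:spec}, the covariance of $\zeta'$ is \eqref{eq:ideal} with $\chi^2\rho$ in place of $\nu$.

The difference $\nu-\chi^2\rho$ is even and non-negative, and its mass is at most $2\gamma/\Omega$. Let $\zeta''$ be a centered Gaussian sequence, independent of $Q^0$, whose covariance is \eqref{eq:ideal} with this difference in place of $\nu$. Define
\[
\zeta^\infty_k=\zeta'_k+\zeta''_k,\qquad \tilde\zeta_k=e^{-k\eta}\int_{-h}^h\varphi_k(s)Q^0(k\eta+s)\,ds+\zeta_k'',
\]
\[
Q(t)=Q^0(t+h),\qquad \mathcal G_t=\sigma\big(\zeta'',\ Q^0(s):s\le t+h\big).
\]
Then $\zeta^\infty$ has covariance \eqref{eq:ideal} and $\tilde\zeta_k$ is $\mathcal G_{k\eta}$-measurable. The process $Q$ solves the stated equation for a $(\mathcal G_t)$-Brownian motion.

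\emph{The errors.}
By \eqref{eq:tail} and Minkowski's inequality,
\[
\E\max_{k\le N}\|\zeta^\infty_k-\tilde\zeta_k\|^2\le(N+1)\,r\,60^2\,9^{-p}\lesssim\Omega^4e^{-8\Lambda^4}.
\]
In particular this is $\lesssim\Omega^{-1}$, by \eqref{eq:basic}. For the second estimate, \eqref{eq:spec} and \eqref{eq:mk} give
\[
\E\|\zeta_k'-e^{-k\eta}Q^0(k\eta)\|^2\le r\int|\chi m_k-1|^2\rho\,d\omega\lesssim\Omega^{-1}.
\]
The remaining terms satisfy $\E\|\zeta''_k\|^2\le2r\gamma/\Omega$ and $\E\|Q(k\eta)-Q^0(k\eta)\|^2\le2r\gamma h\lesssim\Omega^{-1}$. \qed

\subsection{Proof of Lemma~\ref{lm:ito}}

Take the objects of Lemma~\ref{lm:causal} independent of $J$, $(U_k)$ and $(\xi_k)$, and add these three to $\mathcal G_0$. Then $B$ is still a Brownian motion. Conditionally on $J$, couple $\zeta$ maximally with $\zeta^\infty$, independently of $(U_k)$ and $(\xi_k)$. By Lemma~\ref{lm:tv}, $\PP(\zeta\ne\zeta^\infty)\lesssim\Omega^{-7}$.

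Let $(u_k)$ solve \eqref{eq:volterra}, so that it has the law of $(W^TX_k)$. Let $(\tilde u_k)$ solve the same recursion with $\tilde\zeta$ in place of $\zeta$. Then $\tilde u_k$ is $\mathcal G_{k\eta}$-measurable.

\emph{Step 1: the error that is not adapted.}
Let $E$ be the event that $\zeta=\zeta^\infty$ and $\max_{j<N}\|K_j\|\le\eta\Lambda^2$. By Lemma~\ref{lm:kernel}, $\PP(E^c)\lesssim\Omega^{-7}$. On $E$, the Lipschitz property of $\hat g$ and the discrete Gronwall inequality give
\[
\max_{k\le N}\|u_k-\tilde u_k\|\le(1+\eta\Lambda^2M)^N\max_{k\le N}\|\zeta_k^\infty-\tilde\zeta_k\|\le e^{3\Lambda^4}\max_{k\le N}\|\zeta_k^\infty-\tilde\zeta_k\| .
\]
By Lemma~\ref{lm:causal}, $\E[\|u_k-\tilde u_k\|^2;E]\lesssim\Omega^4e^{-2\Lambda^4}\le\Omega^{-1}$.

The sum in \eqref{eq:volterra} always has norm at most $2N\eta\Omega G$, so $u_k$ and $\tilde u_k$ have fourth moments $\lesssim\Omega^4$. Hence $\E[\|u_k-\tilde u_k\|^2;E^c]\lesssim\Omega^2\,\Omega^{-7/2}$. Altogether,
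\begin{equation}\label{eq:step1}
\E\|u_k-\tilde u_k\|^2\lesssim\Omega^{-1}.
\end{equation}

\emph{Step 2: the adapted errors.}
Put $\tilde u(t)=\tilde u_{\lfloor t/\eta\rfloor}$ and
\[
v(t)=e^{-t}Q(t)-\int_0^t\Gamma e^{-\Gamma(t-s)}\nabla\Phi(\tilde u(s))\,ds .
\]
Then $v$ satisfies \eqref{eq:v}, and $\|v(t)\|\le\|Q(t)\|+G$. At the grid times,
\begin{align*}
\tilde u_k-v(k\eta)={}&\big(\tilde\zeta_k-e^{-k\eta}Q(k\eta)\big)+\theta_k-\sum_{j<k}(K_{k-1-j}-\bar K_{k-1-j})\nabla\Phi(\tilde u_j)\\
&-\sum_{j<k}K_{k-1-j}\big(\hat g(\tilde u_j,U_j)-\nabla\Phi(\tilde u_j)\big).
\end{align*}
The first three terms have second moments $\lesssim\Omega^{-1}$, by Lemma~\ref{lm:causal}, the bound $\beta\ge\Omega d$, and Lemma~\ref{lm:kernel} respectively.

Given $J$, $\tilde\zeta$ and $(\xi_k)$, the summands of the last term are martingale differences in $j$. Its second moment is therefore at most $N(2\eta\Omega)^2G^2\lesssim\Omega^{-2}$.

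Finally, $\E\|v(t)-v(k\eta)\|^2\lesssim\eta$ for $t\in[k\eta,(k+1)\eta]$. These bounds and \eqref{eq:step1} prove the lemma. \qed

\section{Proofs of Proposition~\ref{prop:sa} and Corollary~\ref{cor:erm}}\label{app:sa}

\subsection{Proof of Proposition~\ref{prop:sa}}

Fix $a>0$. The constants $C,c>0$ depend only on $V$ and $a$. We may take $G=\max\{1,\sup\|\nabla\Phi\|\}$. Write \eqref{eq:sa} as $dY=-\Gamma\nabla V\,dt+\sqrt{2\Gamma T(t)}\,dB$. For any schedule with $T\le1$, the variation of constants formula used for Theorem~\ref{thm:sim} gives
\begin{equation}\label{eq:mom}
\E\psi(Y(t))^2\le C\qquad\text{for all }t\text{ and }\gamma .
\end{equation}
We may therefore assume that $\gamma$ is large.

Let $\pi_T=e^{-\psi/T}/\mathcal Z_T$ be the Gibbs density at temperature $T$. Define $t_0$ by $T(t_0)=T_0:=2G^2/\log\Gamma$. For large $\gamma$ we have $1\le t_0\le\frac12\log\gamma$. We claim that
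\begin{equation}\label{eq:claim}
\PP\big(\psi(Y(t))>a\big)\le C\gamma^{-c}\qquad\text{for all }t\ge t_0 .
\end{equation}
It suffices to prove this for the step schedules $T(s\lfloor t/s\rfloor)$, where $s\le\Gamma^{-1/2}$ and $t_0/s$ is an integer. Indeed, the corresponding processes converge to $Y$ as $s\to0$, and the set $\{\psi>a\}$ is open. Let $p_t$ be the density at time $t$ for such a schedule.

\emph{Step 1: equilibrium down to $T_0$.}
We follow the entropy method of \cite{Mic92}. Let $w(u)=\frac14\|u\|^2+\Phi(u)$. If a random vector $\tilde U$ has mean $u$ and $\E\|\tilde U-u\|^2=\sigma^2$, then $\E w(\tilde U)\ge w(u)+\sigma^2/4-G\sigma\ge w(u)-G^2$. So $w$ is within $G^2$ of its convex envelope. Hence $V$ is the sum of a $\frac12$-strongly convex function and a function of oscillation at most $G^2$. A similar decomposition is used in \cite{BGMZ18}.

The Bakry--\'Emery criterion and the Holley--Stroock perturbation lemma \cite[Chapter~5]{BGL14} now give $\KL(p\|\pi_T)\le Te^{G^2/T}\int\|\nabla\log(p/\pi_T)\|^2p$ for every density $p$. At a constant temperature $T\ge T_0$, the entropy $\KL(p_t\|\pi_T)$ thus decays at rate at least $\Gamma e^{-G^2/T}\ge\sqrt\Gamma$.

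When the temperature drops from $T$ to $T'\ge T_0$, we have $\mathcal Z_{T'}\le\mathcal Z_T$. The entropy therefore increases by at most $(1/T'-1/T)\int\psi\,p_t\le Cs/T_0$. Initially it is at most $C$. Summing the geometric series,
\[
\KL(p_{t_0}\|\pi_{T_0})\le Ce^{-\sqrt\Gamma}+\frac{C}{T_0\sqrt\Gamma}\le C\gamma^{-c}.
\]

\emph{Step 2: further cooling does no harm.}
For $T\le T_0$, define
\[
H_T=\mathcal Z_{T_0}^{-1}e^{-a/T_0}e^{-(\psi-a)/T},\qquad D(t)=\int(p_t-H_T)_++\int_{\{\psi>a\}}H_T,
\]
where $T$ is the temperature in force at time $t$.

While $T$ is constant, the evolution preserves positivity, mass and $H_T$, so $D$ does not increase. When $T$ drops to $T'$, we have $H_{T'}\ge H_T$ on $\{\psi\le a\}$ and $H_{T'}\le H_T$ on $\{\psi>a\}$. The first integral then grows by at most $\int_{\{\psi>a\}}(H_T-H_{T'})$, and the second falls by exactly this amount. So $D$ is non-increasing. Since $H_{T_0}=\pi_{T_0}$, we get for $t\ge t_0$
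\[
\int_{\{\psi>a\}}p_t\le D(t)\le D(t_0)=\TV(p_{t_0},\pi_{T_0})+\int_{\{\psi>a\}}\pi_{T_0}.
\]
By smoothness, $\mathcal Z_{T_0}\ge cT_0^{r/2}$. The last integral is therefore at most $CT_0^{-r/2}e^{-a/(2T_0)}\le C\gamma^{-c}$. With Step 1 and Pinsker's inequality, this proves \eqref{eq:claim}.

\emph{Step 3: conclusion.}
By \eqref{eq:mom} and \eqref{eq:claim}, $\E[\psi(Y(t));\,\psi(Y(t))>a]\le C\gamma^{-c}$ for $t\ge t_0$. Hence $\limsup_{\gamma\to\infty}\mathcal E(\gamma)\le a$. Since $a$ is arbitrary, the first assertion follows.

Under Assumption~\ref{A3}, take $a=\Delta$. For $t\ge\frac12\log\gamma$, It\^o's formula gives
\[
\frac d{dt}\E\psi(Y(t))\le-\Gamma\,\E\|\nabla V(Y(t))\|^2+\gamma rLe^{-2t}\le-2\mu\Gamma\,\E\psi(Y(t))+C\Gamma\gamma^{-c}.
\]
Integrating from $\frac12\log\gamma$ yields $\E\psi(Y(t))\le Ce^{-\mu\Gamma\log\gamma}+C\gamma^{-c}$ for $t\ge\log\gamma$. \qed

\subsection{Proof of Corollary~\ref{cor:erm}}

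Since $t_1\ge\log\gamma$, Theorem~\ref{thm:transfer} gives $\E F(X_N)-\min F\le\mathcal E(\gamma)+\Lambda^{-1}$. Also $N\le3\Lambda^{4c_0+1}$. For $\gamma=\Lambda=\log d$, all conditions in \eqref{eq:par} hold once $d$ is large, so (a) follows from Proposition~\ref{prop:sa}.

Part (b) is the case $\ell=1$ of (d). In (d), the diffusion \eqref{eq:sa} splits into $\ell$ independent copies, so its suboptimality is at most $\ell\,\mathcal E(\gamma)$. By Proposition~\ref{prop:sa}, this is at most $\varepsilon/2$ for some $\gamma\le(\ell/\varepsilon)^{C_1}$. Take $\Lambda=\max\{2/\varepsilon,\ell r,\sqrt\ell\,G,M,\gamma,\log d\}$. If $C$ is large and $d\ge(\ell/\varepsilon)^C$, then $d\ge\Lambda^{40c_0}$ and $N\le(\ell\varepsilon^{-1}\log d)^C$.

In (c), the argument for \eqref{eq:descent} gives $F(X_{k+1})\le F(X_k)-\frac\eta2\|\nabla F(X_k)\|^2$. By Markov's inequality, $F(X_N)-\min F\le\Delta$ with probability at least $1-\varepsilon/\Delta$. On this sublevel set, \eqref{eq:split} and Assumption~\ref{A3} give $\|\nabla F\|^2\ge2\min\{\mu,1\}(F-\min F)$. The stated rate follows. \qed

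\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:relax}}\label{app:lower}

Choose $R,\mu_a>0$ such that $\nabla^2V\succeq\mu_aI$ on the closed ball $\mathcal B$ of radius $R$ around the trap $a$. If $\Phi$ is affine near $a$, choose $R$ so that $\Phi$ is affine on $\mathcal B$. On $\mathcal B$ we have $\psi\ge\psi(a)>0$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $p_0=\PP(\|u_0-a\|\le R/2)$ and $\varepsilon_0=\min\{1,p_0\psi(a)\}/4$. Suppose that $\E F(X_k)-\min F\le\varepsilon\le\varepsilon_0$. For $J=0$, the components $u_j$ and $y_j$ evolve separately.

\emph{The temperature must be low.}
Each of the $d-r$ coordinates of $y_k$ has variance $(1-\eta)^{2k}+\frac{2\eta}\beta\sum_{j<k}(1-\eta)^{2j}$. By \eqref{eq:split}, this is at most $4\varepsilon/d\le\frac12$. Hence $\eta<2$ and $(1-\eta)^{2k}\le\frac12$. Summing the series gives
\begin{equation}\label{eq:cold}
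\beta(1-\eta/2)\ge\frac d{8\varepsilon}.
\end{equation}

\emph{The trap must be left.}
Given $\|u_0-a\|\le R/2$, the chain must leave $\mathcal B$ by time $k$ with probability at least $\frac12$. Otherwise $\E\psi(u_k)\ge p_0\psi(a)/2>\varepsilon$.

Put $\tau=\eta\mu_a$ if $\eta\le1/(2L)$. In the affine case with larger $\eta$, put $\tau=\eta(1-\eta/2)$. In both cases $0<\tau\le\frac12$ and
\[
\|u-\eta\nabla V(u)-a\|\le(1-\tau)\|u-a\|\qquad\text{for }u\in\mathcal B .
\]
If $\beta=\infty$, the chain never leaves $\mathcal B$, which is a contradiction. Otherwise set $s=\beta\tau/(4\eta)$. By \eqref{eq:cold}, $s\ge\min\{\mu_a,1\}\,d/(32\varepsilon)$. A Gaussian integral gives, for $u_j\in\mathcal B$,
\[
\E\big[e^{s\|u_{j+1}-a\|^2}\,\big|\,u_j\big]\le(1-\tau)^{-r/2}e^{(1-\tau)s\|u_j-a\|^2}\le2^{r\tau}e^{(1-\tau)s\|u_j-a\|^2}.
\]
Fix $u_0$ with $\|u_0-a\|\le R/2$, and let $\alpha_j=\E[e^{s\|u_j-a\|^2};\,u_0,\dots,u_{j-1}\in\mathcal B]$. By Jensen's inequality, $\alpha_{j+1}\le(2^r)^\tau\alpha_j^{1-\tau}\le\max\{2^r,\alpha_j\}$. So $\alpha_j\le2^re^{sR^2/4}$ for all $j$.

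The first exit from $\mathcal B$ occurs at time $j$ with probability at most $\alpha_je^{-sR^2}$. Therefore $\frac12\le k\,2^re^{-3sR^2/4}$, which is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:relax}}

Here constants depend only on $V$, norms of functions are taken in $L^2(\pi)$, and $\beta\ge d$. Let $\mathcal D$ be the ball of radius $R$ around $Wa$ in $\R^d$, and let $\delta=\min\{\mu_a,1\}R^2/2$. Then $F\ge V(a)$ on $\mathcal D$ and $F\ge V(a)+\delta$ on its boundary.

Choose a smooth $\varphi:\R\to[0,1]$ equal to $1$ on $(-\infty,\delta/2]$ and to $0$ on $[3\delta/4,\infty)$. Let $\mathsf g=1_{\mathcal D}\,\varphi(F-V(a))$, which is $C^2$ with compact support. Since $\langle J\nabla F,\nabla F\rangle=0$, the generator $\mathcal L_J$ of \eqref{eq:sde} satisfies, on $\mathcal D$,
\[
\mathcal L_J\mathsf g=-\varphi'\|\nabla F\|^2+\beta^{-1}\big(\varphi''\|\nabla F\|^2+\varphi'\,\mathrm{tr}\nabla^2F\big).
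\]
This does not depend on $J$. It is bounded by a constant and vanishes unless $F\ge V(a)+\delta/2$.

By smoothness, $F\le V(a)+\delta/4$ on a ball of fixed radius around $Wa$ inside $\mathcal D$. Similarly, $F\le V(a)-\psi(a)/2$ on a ball of fixed radius around a global minimizer. Comparing the volumes of these balls with that of $\mathcal D$ gives
\[
\|\mathcal L_J\mathsf g\|^2\le C_1^de^{-\beta\delta/4}\|\mathsf g\|^2,\qquad \pi(\mathcal D)\le C_1^de^{-\beta\psi(a)/2}.
\]
For $\beta\ge Cd$ with $C$ large, $\pi(\mathcal D)\le\frac12$, and so $\|\mathsf g-\pi(\mathsf g)\|^2\ge\frac12\|\mathsf g\|^2$. For a small enough $c>0$ and all $t\le e^{c\beta}$, we then have
\[
\|P_t^J\mathsf g-\mathsf g\|\le t\|\mathcal L_J\mathsf g\|\le\tfrac12\|\mathsf g-\pi(\mathsf g)\| .
\]
Hence $\|P^J_t\mathsf g-\pi(\mathsf g)\|\ge\frac12\|\mathsf g-\pi(\mathsf g)\|$. \qed

\end{document}
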